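\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nf}{N_{\text{fob}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
{\theorembodyfont{\normalfont}\newtheorem{example}{Example}}

\newenvironment{bproof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\medskip}
\newenvironment{lemmaproof}{\noindent{\bf Proof of Lemma.}}{\hfill\rule{2mm}{2mm}\medskip}

\title{Social Networks and Firm Closures in the Job Market:\\ A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When workers hear of jobs only from their friends, a firm that loses its last employee can never hire again. Arcaute and Vassilvitskii studied this effect for firms with $k$ positions each, when all workers rank the firms alike and all firms rank the workers alike. Their main efficiency theorem concerns an adversary who chooses a random initial assignment without knowing how the workers are ranked. If the social network has maximum degree $\Delta$ and a matching with $m\geq 1$ edges, the adversary can make the local Gale-Shapley algorithm close at least $\lfloor m/(2k\Delta)\rfloor/(2^k k!(2\Delta-1)^k)$ firms in expectation.

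We give a short, self-contained proof of this bound for all $k$ and $\Delta$. It dispenses with independent matchings and rests on one count of edges. We also show that a probability estimate in the original proof is false in general, so the new argument repairs the proof with no loss in the bound.
\end{abstract}

\section{Introduction}

Many people owe their job to a friend who mentioned an opening, as Granovetter~\cite{granovetter} documented. For a firm, this means that its employees are also its advertising. Each resignation makes the firm harder to find, and a quick run of resignations can make it invisible. Nothing of the kind happens in the classical theory of Gale and Shapley~\cite{galeshapley}, where every worker knows every firm.

Arcaute and Vassilvitskii~\cite{av} brought this effect into matching theory. The central result of their efficiency analysis, Theorem~7 in the arXiv version, is that a badly chosen starting point puts firms out of business, even if whoever chooses it does not know which workers are good. That theorem is the subject of this paper.

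\paragraph{Model} -
Workers are the nodes of a graph, and each side of the market agrees on a ranking of the other. Workers wake up in random order and apply to the employers of their neighbors. A full firm makes room for a better applicant by firing its worst employee.

\paragraph{Our Contributions} -
We prove the theorem in the same model and with the same constants. The original proof extracts an independent (that is, induced) matching from the network and places it in the top firms. It then sends all $k$ employees of one firm to a single competitor, through a chain of conditional estimates.

We send them to two competitors, half to each. Each competitor is staffed from a group of $k$ matching edges. While fewer than half of these edges have been used, there are at most $2\Delta-1$ relevant moves for each unused one, and the bound follows from this count. Edges within a group may be joined in any way. The competitors need not be top firms, and a departing worker may end up somewhere else.

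Some change of construction is needed. The event analyzed in~\cite{av} can be exponentially less likely than is claimed there, already for $\Delta=2$ (Example~\ref{ex:gap}). We know of no earlier complete proof of the stated bound.

\subsection*{Related Work}

The closest work is~\cite{av}. Besides the model and the statement, we take three ideas from it: a fair coin decides which end of a matching edge gets the better job, edges are treated from worst to best, and the desired moves race against the moves that could interfere. Its authors acknowledge discussions with Liben-Nowell for that proof.

The later work that we know of addresses other questions. Hoefer~\cite{hoefer} studies the convergence time of local dynamics under correlated preferences. Hoefer and Wagner~\cite{hoeferwagner} ask whether a locally stable matching can be reached under general strict preferences. Cheng and McDermid~\cite{chengmcdermid} consider the problem of finding a largest one. Convergence under correlated preferences follows from a lexicographic potential~\cite{abraham,ackermann,hoefer}, and our proof of Theorem~\ref{thm:convergence} is that known argument in another form.

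\section{Definitions and Notation}

The social network is an undirected graph $G=(W,E)$ on $n$ workers, with maximum degree $\Delta\geq 1$. There are $n/k$ firms, each with $k\geq 1$ positions. An {\em assignment} gives each worker at most one firm and each firm at most $k$ workers. It is {\em complete} if everyone is employed. We reserve the word {\em matching} for a set of disjoint edges of $G$. As in~\cite{av}, the following assumption is in force throughout.

\begin{assumption}
\label{as:preferences}
The firms share one strict ranking $\succ$ of the workers and prefer any worker to a vacancy. The workers share one strict ranking of the firms and prefer any firm to unemployment.
\end{assumption}

\begin{definition}[Mobile Worker]
A firm is {\em available} to a worker $w$ if it employs a neighbor of $w$, she prefers it to her present position, and it employs fewer than $k$ workers better than $w$. A worker is {\em mobile} if some firm is available to her. An assignment with no mobile worker is {\em locally stable}.
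\end{definition}

\section{Algorithmic Questions}

\subsection{Local Gale-Shapley Algorithm}

In each round one worker is activated, uniformly at random and independently of the past. If she is mobile, she moves to the best firm available to her. If that firm now has $k+1$ employees, it fires the worst. Thus a worker is fired only when $k$ better workers remain at her firm. A firm with no employees is available to nobody, so it stays empty. We say that it is {\em out of business}.

For each mobile worker $w$, pick a neighbor $w'$ employed at the firm she would join, and say that $w$ moves {\em along} the edge $ww'$. Only the endpoint with the strictly worse position can move along an edge. Hence, in any assignment, {\em distinct mobile workers move along distinct edges}.

We include the convergence theorem of~\cite{av} for completeness. The lower bound does not use it.

\begin{thm}[Convergence]
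\label{thm:convergence}
Under Assumption~\ref{as:preferences}, from any initial assignment, the algorithm almost surely reaches a locally stable assignment.
\end{thm}

\begin{bproof}
Suppose some worker moves infinitely often, and take the best such worker. Once all better workers have stopped moving, she is never fired. From then on her firm only improves, which is a contradiction. So the assignment is eventually constant. Almost surely every worker is activated infinitely often, and then nobody is mobile in the final assignment.
\end{bproof}

\subsection{Worst Case Efficiency}

The adversary knows $G$ and the ranking of the firms, but not the ranking of the workers. It chooses a distribution over complete assignments, and the algorithm starts from a sample. Let $\Nf$ be the number of firms that eventually go out of business.

\subsubsection{The power of the adversary}

\begin{thm}[Lower Bound on Firms]
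\label{thm:main}
Let $M$ be any matching in $G$, for instance a maximum one. Under Assumption~\ref{as:preferences}, there is a distribution ${\cal P}_M$ over complete assignments such that, for every ranking of the workers,
\[
\E[\Nf]\geq\left\lfloor\frac{|M|}{2k\Delta}\right\rfloor\frac{1}{2^k\,k!\,(2\Delta-1)^k}.
\]
The expectation is over ${\cal P}_M$ and the activations. The distribution can be found in time polynomial in $n$.
\end{thm}

We begin with the distribution. Take $\lfloor |M|/(2k\Delta)\rfloor$ disjoint {\em blocks} of $2k\Delta$ edges from $M$. In each block choose a {\em group} $M_1$ of $k$ edges. Their endpoints have at most $2k(\Delta-1)$ further neighbors. So the block contains a second group $M_2$ of $k$ edges, with no edge of $G$ between the two groups.

Give the block four firms of its own, $A_1,A_2,B,B'$, with the first two better than the last two. Let $h_1=\lceil k/2\rceil$ and $h_2=\lfloor k/2\rfloor$. For $j=1,2$, make the following choices independently.
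\begin{itemize}
\item For each $e\in M_j$, name its endpoints $u_e$ and $v_e$ by a fair coin. Assign $v_e$ to $A_j$.
\item Choose a uniformly random set $S_j\subseteq M_j$ of size $h_j$. Assign $u_e$ to $B$ if $e\in S_j$, and to $B'$ otherwise.
\end{itemize}
When all blocks are treated, the remaining workers fill the remaining firms arbitrarily. This is ${\cal P}_M$. The construction takes polynomial time, as does finding a maximum matching~\cite{edmonds}.

\begin{definition}[Ready Group]
The group $M_j$ is {\em ready} if for every $e\in S_j$ there is an edge $d\in\{e\}\cup(M_j\setminus S_j)$ with $u_e\succ v_d$.
\end{definition}

\begin{lemma}
\label{lem:race}
Fix an outcome of the construction in which both groups of a block are ready. Then its firm $B$ goes out of business with probability at least
\[
\frac{1}{\binom{k}{h_1}\,k!\,(2\Delta-1)^k}.
\]
\end{lemma}

\begin{lemmaproof}
Put $\delta=2\Delta-1$. Let $w_e$ be the worse endpoint of $e$, and list each $S_j$ by $w_e$, worst first. At {\em stage} $(t_1,t_2)$, the first $t_j$ edges of $S_j$ are {\em done} and its other edges are {\em pending}. Group $j$ is {\em open} if $t_j<h_j$, and its {\em next worker} is then $u_e$ for the first pending $e\in S_j$. Let
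\[
X_j=\{v_d: d\in M_j\}\cup\{u_d: d\in S_j\text{ is done}\}.
\]
At every stage,
\begin{equation}
\label{eq:few}
\text{if $e\in S_j$ is pending, fewer than $k$ workers of $X_j$ are better than $w_e$.}
\end{equation}
Indeed, each of the $k$ edges of $M_j$ supplies at most one such worker: a done edge has an endpoint worse than $w_e$, and any other edge has only one endpoint in $X_j$. Moreover, one edge supplies none. If $w_e=v_e$ this is $e$, and otherwise it is the edge $d$ given by readiness.

Call an assignment {\em good} for a stage if
\begin{itemize}
\item $B$ employs exactly the workers $u_e$ with $e$ pending; and
\item for each open group $j$, the firm $A_j$ employs only workers of $X_j$, among them $v_e$ for every pending $e\in S_j$.
\end{itemize}
We show that, from a good assignment, $B$ goes out of business with probability at least
\[
p(t_1,t_2)=\prod_{j=1}^{2}\ \prod_{s=t_j}^{h_j-1}\frac{1}{(k-s)\delta}.
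\]
This suffices, since the initial assignment is good for $(0,0)$ and $p(0,0)$ is the stated bound. We use induction on the number of pending edges. If there are none, $B$ is empty.

For each open group $j$, {\em watch} the $k-t_j$ edges of $M_j$ that are not done. Also watch every edge outside $M_j$ that meets an employee of $A_j$ or a worker $u_e$ with $e\in S_j$ pending. Since $h_j+t_j\leq 2h_j-1\leq k$, there are at most $k+h_j-t_j\leq 2(k-t_j)$ such workers. Each meets at most $\Delta-1$ edges outside $M_j$. So we watch at most $(k-t_j)\delta$ edges for group $j$.

{\em A move along an unwatched edge keeps the assignment good.} All edges at the endpoints of a pending edge are watched. So the mover is not such an endpoint, and she does not join $B$. If she joins $A_j$ with $j$ open, her edge is a done edge of $M_j$. She then belongs to $X_j$, and by~\eqref{eq:few} no $v_e$ with $e$ pending is fired.

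{\em The next worker $u_e$ of an open group $j$ is mobile, and her move gives a good assignment for the stage with $t_j$ increased by one.} Her neighbor $v_e$ is at $A_j$, so $A_j$ is available to her by~\eqref{eq:few}, and she leaves $B$. If the other group is open, she has no neighbor at its firm and does not go there. If she joins $A_j$, then~\eqref{eq:few} for the new stage protects every $v_d$ with $d$ still pending.

Now wait for the first move along a watched edge. It comes almost surely, because the next workers stay mobile until then. Given the history before that round, the mover is uniform among the mobile workers whose edge is watched. There are at most $\sum_{j\text{ open}}(k-t_j)\delta$ of these, and they include the next workers. A move by the next worker of group $j$ multiplies $p$ by $(k-t_j)\delta$. By induction, $B$ goes out of business with probability at least
\[
\frac{\sum_{j\text{ open}}(k-t_j)\,\delta\,p(t_1,t_2)}{\sum_{j\text{ open}}(k-t_j)\,\delta}=p(t_1,t_2).
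\]
\end{lemmaproof}

To obtain Theorem~\ref{thm:main}, it remains to see how often the groups are ready.

\medskip
\begin{bproof}
Let $c$ be the probability that both groups of a given block are ready. If $k=1$, then $c=1/2$. In general, put $r_e=u_e$ for $e\in S_j$ and $r_e=v_e$ for $e\in M_j\setminus S_j$. Whatever $S_j$ is, the $r_e$ are independent uniform endpoints, so they are independent of $S_j$. The worst of them therefore comes from an edge outside $S_j$ with probability $1-h_j/k$, and in that case $M_j$ is ready. The two groups are independent, so $c\geq h_1h_2/k^2$.

It follows that $2c\geq 2^{-k}\binom{k}{h_1}$. For $k\leq 2$, the right side is $1/2$ and $c\geq 1/4$. For $k\geq 3$, the left side is at least $4/9$, and the right side is at most $3/8$ by Pascal's rule.

The same estimates apply to $B'$, with each $S_j$ replaced by its complement and the two groups interchanged. By Lemma~\ref{lem:race}, each of $B$ and $B'$ goes out of business with probability at least $1/(2^{k+1}k!\,(2\Delta-1)^k)$. Summing over these two firms and over all blocks proves the theorem.
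\end{bproof}

\subsubsection{Discussion}

The proof of Lemma~1 in~\cite{av} uses a single competitor. It puts $v_1\prec\dots\prec v_k$ in one firm and their partners $u_1,\dots,u_k$ in the next best firm. Given that $u_i\succ v_i$ for all $i$, it asserts that every $v_i$ is replaced by $u_i$ with probability at least $1/(k!(2\Delta-1)^k)$. The count omits the neighbors of those $u_i$ who have already moved, although these neighbors can now see the better firm.

\begin{example}[A Single Competitor]
\label{ex:gap}
Let $G$ be a disjoint union of at least $k$ four-cycles $x_iu_iv_iy_i$. Then $\Delta=2$, and the edges $u_iv_i$ form an independent matching inside a perfect matching. Put $v_1,\dots,v_k$ in the best firm and $u_1,\dots,u_k$ in the second best. Rank $v_1\prec\dots\prec v_k$ below all other workers.

Suppose $v_1,\dots,v_{i-1}$ have been replaced by their partners. Then $v_i$ is replaced by the first to be activated among the $2k-i+1$ workers
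\[
u_i,\dots,u_k,\qquad y_i,\dots,y_k,\qquad x_1,\dots,x_{i-1}.
\]
So every $v_i$ is replaced by $u_i$ with probability exactly $k!/(2k)!$. This is $3^k/\binom{2k}{k}$ times the asserted bound. The ratio is below one for all $k\geq 5$ and tends to zero exponentially.
\end{example}

If one accepts $k^k$ in place of $k!$, a single competitor is enough and the proof takes a few lines. The resulting bound is weaker than Theorem~\ref{thm:main} for fixed $\Delta$ and large $k$. For fixed $k$, it is stronger by a factor of order $\Delta$.

\begin{prop}
\label{prop:short}
In the setting of Theorem~\ref{thm:main}, there is also a distribution over complete assignments with $\E[\Nf]\geq\lfloor |M|/k\rfloor\,(4k\Delta)^{-k}$ for every ranking of the workers.
\end{prop}

\begin{bproof}
Take $\lfloor |M|/k\rfloor$ disjoint groups of $k$ edges from $M$, and give each two firms, $A$ better than $B$. For each edge, a fair coin sends one endpoint $v_i$ to $A$ and the other, $u_i$, to $B$. Fill the other firms arbitrarily. Number the edges of a group so that $v_1\prec\dots\prec v_k$. With probability $2^{-k}$ we have $u_i\succ v_i$ for all $i$.

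Let $Y$ be the set of all neighbors of the $2k$ endpoints. It contains the endpoints, and $|Y|\leq 2k\Delta$. With probability at least $(2k\Delta)^{-k}$, independently of the coins, the first $k$ activations in $Y$ are $u_1,\dots,u_k$ in this order. Suppose both events occur. Through these $k$ activations, no worker outside $Y$ can see $A$ or $B$. If $u_i$ joins $A$, nobody better than $v_i$ is fired. So each $u_i$ finds $v_i$ still at $A$ and leaves $B$, which ends up empty.
\end{bproof}

\section{Conclusions}

The lower bound of Arcaute and Vassilvitskii holds as they stated it, and it can be proved without independent matchings by dividing a firm's employees between two competitors. Proposition~\ref{prop:short} shows that its dependence on $\Delta$ is not the best possible for fixed $k$. We leave open whether the adversary can always close $c_k|M|$ firms in expectation when $|M|\geq k$, with $c_k>0$ depending only on $k$.

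\end{document}
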